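# Tuned weight decay is Bayes-optimal for narrow Erf networks of bounded spectral norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations for narrow one-hidden-layer networks suggest that empirical risk minimization (ERM) with well-chosen weight decay comes close to the Bayes-optimal error. We ask whether a gap remains. We consider noisy teacher–student regression with Gaussian inputs and fixed readout, with the input dimension sent to infinity before the width. The student is confined to a spectral-norm ball of any fixed radius at least one. For the Erf activation we prove that there is no gap. With an explicit weight decay, every global minimizer converges to the posterior mean predictor, at all but countably many sample-to-parameter ratios. In particular, ERM specializes exactly at the information-theoretic threshold. The same optimality holds for any non-affine Lipschitz teacher activation if the student uses a smoothed activation and a modified penalty. For ReLU, we show that an unsmoothed student of the teacher's width stays a positive distance from optimality throughout the specialized phase, however it is trained.

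## 1 Introduction and related works

The Bayes-optimal predictor averages over a posterior distribution of networks, whereas training returns a single network. Pérez Ortiz et al. [1] compare the two for networks with $K$ hidden units, input dimension $N\gg K\gg1$, and a number of samples proportional to $NK$. Their replica symmetric phase diagram for Erf contains a permutation-symmetric phase, a specialization phase, and a memorization phase in which the student fits the labels with features unrelated to the teacher's. They observe that tuning the weight decay brings ERM close to the Bayes-optimal error.

We ask whether ERM can reach that error exactly. There are two reasons to doubt it. An average of networks of width $K$ need not be a network of width $K$. Moreover, the risk is not convex, so memorization states could undercut the specialized state and delay the transition. We show that the first obstruction is real for ReLU, and that neither occurs for Erf.

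**Related works ---** The Bayes-optimal committee machine was studied in [2, 3]. The scalar potential (2) below is the large-width prediction of this line of work [1, 4]; see also [5], which assumes symmetry among the hidden units. We include a proof of it because we need it without an ansatz.

For generalized linear models, Advani and Ganguli [6] showed that smoothing can turn Bayesian inference into M-estimation; see also [7]. Our smoothed activation follows their idea. Vilucchio et al. [8] prove replica formulas for non-convex generalized linear models under a stability condition. The closest result across a first-order transition is the optimality of maximum likelihood in tensor PCA [9]. For networks, tuned ridge regression is predicted to be optimal when the sample size is proportional to $N$ and only a linear function is learned [10]. Tuned regularization attains Bayes-optimal *rates* in quadratic networks [11]. We know of no earlier proof that weight decay attains the exact Bayes error of a network whose hidden units specialize.

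**Our contributions ---** All results concern noisy regression in the limit $N\to\infty$ followed by $K\to\infty$, at non-critical sample ratios, with students of bounded spectral norm.

- For Erf, we give a closed-form weight decay for which ERM is Bayes-optimal (Theorem 1).
- For any non-affine Lipschitz activation, we give a Bayes-optimal least-squares estimator (Theorem 2).
- For ReLU, we give an explicit gap for every student with the teacher's architecture (Theorem 3).

## 2 Setting and main results

### 2.1 Empirical risk minimization, and the Bayes-optimal benchmark

Let $n=NK$ and $P=\lfloor\alpha n\rfloor$; our $\alpha$ is the $\tilde\alpha$ of [1]. For an activation $\phi$ and $W\in\mathbb R^{K\times N}$ with rows $w_k$, define

$$f^\phi_W(x)=\frac1{\sqrt K}\sum_{k\le K}\big(\phi(w_k\cdot x)-\mathbb E_x\phi(w_k\cdot x)\big),\qquad x\sim\mathcal N(0,I_N).$$

The teacher is $f^\star=f^\sigma_{W^\star}$, where $\sigma$ is Lipschitz and not affine, and $W^\star$ has i.i.d. $\mathcal N(0,1/N)$ entries. We observe $P$ independent pairs $(x^\mu,y^\mu)$ with $y^\mu=f^\star(x^\mu)+\sqrt\Delta z^\mu$, where $z^\mu$ is standard Gaussian and $\Delta>0$. The student $f_W=f_W^\phi$ minimizes

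$$\mathcal L(W)=\frac12\sum_{\mu\le P}\big(y^\mu-f_W(x^\mu)\big)^2+\frac N2\sum_{k\le K}\rho(|w_k|^2)\quad\text{over}\quad\mathcal B=\{\|W\|_{\rm op}\le\Lambda\}.\tag{1}$$

The choice $\rho(u)=\lambda u$ is the weight decay of [1], whose weights are $\sqrt N$ times ours. The radius $\Lambda\ge1$ is arbitrary but fixed. The teacher's spectral norm tends to one, and the overlap ansatz of [1] also has bounded spectral norm.

Norms of functions are taken in $L^2(\mathcal N(0,I_N))$. The generalization error is $\epsilon_g(W)=\|f_W-f^\star\|^2$. The Bayes-optimal error is $\epsilon_{\rm BO}=\mathbb E\|\bar f-f^\star\|^2$, where $\bar f$ is the posterior mean of $f^\star$. We write $o(1)$ for a quantity with $\limsup_K\limsup_N|o(1)|=0$. An *approximate minimizer* is an estimator $\hat W\in\mathcal B$ with $\mathbb E[\mathcal L(\hat W)-\min_{\mathcal B}\mathcal L]=o(n)$.

### 2.2 Main results: closed form optimal regularization, test and training errors

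Let $c_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. For $0\le t<1$, set

$$g(t)=\sum_{j\ge2}c_j^2t^j,\qquad D(t)=\Delta+g(1)-g(t),\qquad\Psi_\alpha(t)=\frac{t+\ln(1-t)}2-\frac\alpha2\ln\big(2\pi eD(t)\big).\tag{2}$$

Call $\alpha>0$ *non-critical* if $\Psi_\alpha$ has a unique maximizer $q$. Since $\max\Psi_\alpha$ is convex in $\alpha$, this excludes at most countably many values. Write $D=D(q)$. Stationarity gives $\alpha(1-q)g'(q)=qD$, also when $q=0$. Define

$$\tau=D-(1-q)g'(q)=D\,(1-q/\alpha).\tag{3}$$

Convexity of $g$ gives $\tau\ge\Delta$. For $\sigma(h)=\mathrm{Erf}(h/\sqrt2)$ one has $g(t)=\frac2\pi(\arcsin\frac t2-\frac t2)$.

**Theorem 1 (Erf).** *Let $\phi=\sigma=\mathrm{Erf}(\cdot/\sqrt2)$ and $\rho(u)=\lambda u$, and let $\alpha$ be non-critical. If $q=0$, take any $\lambda\ge\sqrt{\alpha D}$. If $q>0$, take*

$$\lambda=\lambda_{\rm opt}:=\tau\,(2-q)\,\nu\Big(\frac q{2-q}\Big),\qquad\nu(u)=\frac12+\frac1{\sqrt{1+2u}}+\frac1{2(1+2u)}+\frac1{1+u}.$$

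*Then every approximate minimizer of (1) satisfies*

$$\mathbb E\,\epsilon_g(\hat W)=g(1)-g(q)+o(1)=\epsilon_{\rm BO}+o(1),\qquad\mathbb E\|f_{\hat W}-\bar f\|^2=o(1).\tag{4}$$

For the general statement, let $Z$ be standard Gaussian and put

$$s=\frac\alpha D,\qquad\kappa(u)=u\operatorname{Var}\phi'(\sqrt uZ),\qquad\omega(x)=\inf_{z>0}\Big[\ln(1+z)+\frac xz\Big].$$

**Theorem 2 (generic activation).** *Let $\alpha$ be non-critical and $\phi(h)=\mathbb E\,\sigma(h+\sqrt{1-q}\,Z)$. Let $\rho\ge0$ be continuous, and assume that*

$$u\mapsto\rho(u)-\tau\,\omega(s\kappa(u))\quad\text{attains its minimum over }[0,\infty)\text{ at }u=q.\tag{5}$$

*Then (4) holds for every approximate minimizer of (1), and*

$$\frac1n\mathbb E\min_{\mathcal B}\mathcal L=\mathcal E+o(1),\qquad\mathcal E:=\frac{\alpha\tau^2}{2D}+\frac{\rho(q)}2.$$

*Condition (5) always holds for $\rho(u)=\lambda(u-q)_+$ with $\lambda$ large enough.*

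**Theorem 3 (ReLU).** *Let $\phi=\sigma=\mathrm{ReLU}$ and let $\alpha$ be non-critical. Every estimator $\hat W\in\mathcal B$ satisfies*

$$\mathbb E\,\epsilon_g(\hat W)\ge\epsilon_{\rm BO}+\frac{q^2(1-q)^2}{52\pi}-o(1).$$

The proofs are in the supplementary material.

## 3 Phase diagram and optimal regularization

**The specialization transition ---** The maximizer $q$ is zero below

$$\alpha_c=\inf_{0<t<1}\frac{-t-\ln(1-t)}{\ln(D(0)/D(t))}$$

and positive above it. For Erf, a positive $q$ is at least $1/2$ (Section F). By Theorem 1, tuned ERM stays on the plateau $g(1)=1/3-1/\pi$ below $\alpha_c$, and leaves it with the same jump as the Bayes predictor. Memorization therefore causes no delay. At the noise level $\Delta=10^{-4}$ of the phase diagram in [1], numerical evaluation gives $\alpha_c\approx1.10$.

**The optimal weight decay ---** Maximum a posteriori estimation corresponds to $\lambda=\Delta$. Our value is always larger: $\lambda_{\rm opt}\ge\nu(1)\Delta\approx1.74\,\Delta$, with equality in the limit $\alpha\to\infty$.

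**Why the gap closes ---** Averaging a hidden unit over its posterior fluctuations smooths its activation. A smoothed Erf is a rescaled Erf, so the Bayes predictor belongs to the student's class. Its risk per parameter is $\mathcal E$ (Section C).

The main difficulty is to show that no other network does better. A network with a much smaller risk would give a description of the labels shorter than their entropy. We make this precise by bounding the Shtarkov integral $\int\max_We^{-\mathcal L/\tau}\,dy$. The bound covers all memorization states at once, and it matches $\mathcal E$ exactly (Sections D and E).

## 4 Discussion and conclusion

In the narrow limit, one Erf network trained with the right weight decay predicts as well as the full posterior. A specialized ReLU network of the teacher's width cannot, but smoothing its activation and modifying the penalty removes the gap.

Our results concern global minimizers, and do not assert that gradient descent finds them. The spectral constraint gives a central limit theorem that is uniform over students. We expect that it can be removed, but have not proved this. Classification and joint scalings of $K$ and $N$ are also left open.

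# Supplementary Material

Constants $C$ do not depend on $N$ or $K$, and "w.h.p." means with probability $1-o(1)$. In Sections A–E, $\phi$ is as in Theorem 2, so $\phi'$ and $\phi''$ are bounded. Put

$$v=c_1^2+g(1),\qquad m_\star=c_1^2+g(q),\qquad a_j(u)=\mathbb E\phi^{(j)}(\sqrt uZ)/\sqrt{j!}.$$

Then $a_j(q)=c_j$ and $\kappa(q)=qg'(q)$. The Hermite expansion gives

$$\langle f_W,f_{W'}\rangle=\frac1K\sum_{k,l}\sum_{j\ge1}a_j(|w_k|^2)\,a_j(|w'_l|^2)\,(w_k\cdot w'_l)^j.\tag{6}$$

For a $\sigma$-network with unit rows, the corresponding $a_j$ is replaced by $c_j$.

The infimum defining $\omega$ is attained at $z=t/(1-t)$, where $x=t^2/(1-t)$. Hence

$$\omega(x)=t-\ln(1-t),\qquad x\omega'(x)=t.\tag{7}$$

The value $x=s\kappa(q)$ corresponds to $t=q$.

## A Reduction to a Gaussian model

**Orthonormal teacher.** Write $W^\star=SU^\star$ with $S=(W^\star W^{\star\top})^{1/2}$. The matrix $U^\star$ is uniform among matrices with orthonormal rows and is independent of $S$. We have

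$$\mathbb E\|f^\sigma_{W^\star}-f^\sigma_{U^\star}\|^2\le C\,\mathbb E|S-I|_F^2\le CK^2/N.\tag{8}$$

By (8) and Lemma A.1 below, replacing $W^\star$ by $U^\star$ changes $\mathcal L/n$ and $\epsilon_g$ by $o(1)$ in $L^1$, uniformly on $\mathcal B$.

It also changes the conditional entropy of the labels by $o(n)$. Indeed, for random $V,V'\in\mathbb R^P$,

$$|h(V+\sqrt\Delta z)-h(V'+\sqrt\Delta z)|\le(P\,\mathbb E|V-V'|^2/\Delta)^{1/2}.\tag{9}$$

To see this, differentiate along the segment from $V$ to $V'$ and bound the Fisher information by $P/\Delta$.

We therefore take $f^\star=f^\sigma_{U^\star}$ unless stated otherwise. Then $\|f^\star\|^2=v$.

**The Gaussian model.** Replace each evaluation $f\mapsto f(x^\mu)$, in both the labels and the risk, by an independent centered Gaussian process $G_\mu$ with $\mathbb EG_\mu(f)G_\mu(f')=\langle f,f'\rangle$. In either model, $Xf\in\mathbb R^P$ denotes the vector of evaluations. We compare the two models by exchanging samples, in the spirit of [12].

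**Lemma A.1.** *On $\mathcal B$, $\|f_W-f_{W'}\|\le C\|W-W'\|_{\rm op}$. In both models, for $0<\delta\le\Lambda$,*

$$\mathbb E\sup_{W,W'\in\mathcal B,\ \|W-W'\|_{\rm op}\le\delta}|Xf_W-Xf_{W'}|^2\le C\delta n.$$

*Proof.* Let $h=f_W-f_{W'}$ and $d=\|W-W'\|_{\rm op}$. Then

$$|\nabla h|\le Cd+C|(W-W')x|/\sqrt K,\qquad|h|\le C|(W-W')x|+Cd\sqrt K.$$

The $L^r$ norm of $|(W-W')x|$ is at most $Cd(\sqrt K+\sqrt r)$. For $2\le r\le K$, use the Gaussian inequality $\|h\|_r\le C\sqrt r\,\|\nabla h\|_r$. For $r>K$, use the bound on $|h|$. In both cases $\|h\|_r\le Cd\sqrt r$.

Thus $|Xh|\le Cd\sqrt{P+t}$ with probability at least $1-e^{-t}$. The ball $\mathcal B$ has $\delta$-nets of size $(3\Lambda/\delta)^n$, and chaining along dyadic nets gives the claim. ∎

**Lemma A.2.** *Let $\langle\cdot\rangle$ be a probability measure on students with weights in $\mathcal B$, or on $\sigma$-networks with orthonormal rows. For a fresh sample, let $A=\langle e^{-\beta(y-f(x))^2}\rangle$. Then $\mathbb E\ln^2A\le C_\beta$ in both models. The two values of $\mathbb E\ln A$ differ by $o(1)$, uniformly over the measure and the teacher.*

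*Proof.* All these networks are centered and $C$-Lipschitz. Jensen's inequality $-\ln A\le\beta\langle(y-f(x))^2\rangle$ gives the first claim.

By polynomial approximation of the logarithm, it remains to compare the moments of $A\in(0,1]$. By Fourier inversion, it suffices to compare the characteristic functions of a fixed linear combination $F$ of networks.

If $\sigma''$ is bounded, then $|\nabla F|\le C$ and $\|\nabla^2F\|_{\rm op}\le CK^{-1/2}$. The second-order Poincaré inequality [13] bounds the total variation distance between $F$ and $\mathcal N(0,\operatorname{Var}F)$ by

$$2\sqrt5\,\sup|\nabla F|\,\sup\|\nabla^2F\|_{\rm op}/\operatorname{Var}F.$$

This tends to zero when $\operatorname{Var}F\ge K^{-1/4}$. Otherwise both characteristic functions are close to one.

A general $\sigma$ is handled by smooth approximation, since $\|f_U^\sigma-f_U^{\sigma_1}\|\le\|\sigma-\sigma_1\|_{L^2}$ for orthonormal $U$. ∎

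**Corollary A.3.** *If $b$ is a Lipschitz function, the values of $\mathbb E\min_{\mathcal B}[\mathcal L-n\,b(\epsilon_g)]$ in the two models differ by $o(n)$.*

*Proof.* Restrict to a $\delta$-net using Lemma A.1. Replace the minimum by a soft minimum at inverse temperature $\beta$, at a cost of at most $n\beta^{-1}\ln(3\Lambda/\delta)$. Exchange the samples one at a time using Lemma A.2. Finally let $\beta\to\infty$, and then $\delta\to0$. ∎

## B The Bayes-optimal free entropy

This section applies to both models and uses the Hamilton–Jacobi method [14]. Add the observation $Y=\eta NU^\star+\sqrt NB_\eta$, where $B$ is a $K\times N$ Brownian motion. Define

$$\mathcal Z=\int dU\,e^{\langle Y,U\rangle-\eta n/2}\prod_\mu\mathcal N\big(y^\mu-(Xf^\sigma_U)_\mu;\Delta\big),\qquad F(\alpha,\eta)=\frac1n\mathbb E\ln\mathcal Z,$$

interpolating linearly in $P$. Here $\mathcal N(\cdot\,;\Delta)$ is the centered normal density. At $\eta=0$, $\mathcal Z$ is the conditional density of the labels.

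Let $M$ be the posterior mean of $U^\star$, let $U^1,U^2,\dots$ be posterior samples, and put $\bar Q=\mathbb EMM^\top$ and $p=\operatorname{tr}\bar Q/K$. We use three facts.

1. We have $2\partial_\eta F=p$, which is nondecreasing in $P$ and $\eta$. The increment of $nF$ in $P$ is minus the conditional entropy of the next label, so it is bounded and nondecreasing. Thus $F$ is uniformly Lipschitz and separately convex.

2. At fixed $K$, $\operatorname{Var}\ln\mathcal Z=O(N)$. Given $U^\star$, this follows from the Gaussian Poincaré inequality, because each posterior residual has mean square $\Delta$. By rotation invariance, the conditional mean does not depend on $U^\star$.

3. By permutation invariance and $0\preceq\bar Q\preceq I$, the matrix $\bar Q$ has diagonal entries $p$ and off-diagonal entries $O(1/K)$. The linear part of $f^\star$ is estimated by $P^{-1}\sum_\mu y^\mu x^\mu$, or its Gaussian counterpart, with mean square error at most $CN/P$. Hence $c_1^2(1-\mathbf 1^\top\bar Q\mathbf 1/K)=O(1/K)$ for $\alpha>0$.

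**Lemma B.1.** *Fix $K$ and $\eta>0$. Suppose that $\Theta:=p(\eta+\varepsilon)-p(\eta)$ satisfies $\lim_{\varepsilon\to0}\limsup_N\Theta=0$. Then, in probability as $N\to\infty$,*

$$U^1U^{2\top}-\bar Q\to0,\qquad MM^\top-\bar Q\to0,\qquad V(U^\star-M)^\top\to0$$

*for every possibly randomized estimator $V$ with rows of norm at most one.*

*Proof.* The process $M_\eta$ is a martingale, with

$$\mathbb E|M_{\eta+\varepsilon}-M_\eta|_F^2=K\Theta,\qquad\partial_\eta\mathbb E|M_\eta|_F^2=N\,\mathbb E|\mathrm{Cov}_\eta|_F^2,$$

where $\mathrm{Cov}_\eta$ is the posterior covariance. Thus $\mathbb E|\mathrm{Cov}_{\eta'}|_F^2\le K/(N\varepsilon)$ for some $\eta'\in[\eta,\eta+\varepsilon]$. Conditioning on the data at $\eta'$ gives

$$\mathbb E|V(U^\star-M_\eta)^\top|_F^2\le2K^2\sqrt{K/(N\varepsilon)}+2K^2\Theta.$$

This proves the third claim. Take $V=U^1$ and $V=M$, and use the exchangeability of $U^\star,U^1,U^2$ given the data. It follows that $U^1U^{2\top}-MM^\top\to0$.

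It remains to show that $MM^\top$ concentrates. Fix a unit vector $e\in\mathbb R^K$ and add a channel of the same form for $e^\top U^\star$, of strength $t\le\varepsilon$. Let $m_t$ be the posterior mean of $e^\top U^\star$. By Itô's formula, the resulting change of $\ln\mathcal Z$ is $\frac N2\int_0^\varepsilon|m_t|^2dt$ plus a martingale of variance at most $N\varepsilon$.

Fact 2 holds with this channel too, so $\varepsilon^{-1}\int_0^\varepsilon|m_t|^2dt$ concentrates. The channel reveals less than raising $\eta$ to $\eta+\varepsilon$, so $\mathbb E|m_t-m_0|^2\le K\Theta$. Hence $|m_0|^2=e^\top MM^\top e$ concentrates. Polarization finishes the proof. ∎

**Proposition B.2.** *For all $\alpha,\eta\ge0$, we have $F=\Phi+o(1)$, where $\Phi(\alpha,\eta)=\max_t[\Psi_\alpha(t)+\eta t/2]$.*

*Proof.* Pass to subsequences along which $F\to F_K$ as $N\to\infty$, and $F_K\to F_\infty$. By (9) and comparison with the Gaussian prior,

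$$F_\infty(0,\eta)=\tfrac12(\eta-\ln(1+\eta))=\Phi(0,\eta).$$

At almost every point all these limits are differentiable, and Lemma B.1 applies. By (6) and fact 3, distinct replicas then satisfy $\langle f^\sigma_{U^a},f^\sigma_{U^b}\rangle=c_1^2+g(p)+o(1)$, including the teacher $U^0=U^\star$. Their Gaussian evaluations on a fresh sample converge jointly to

$$\zeta+\xi_a,\qquad\zeta\sim\mathcal N(0,c_1^2+g(p)),\quad\xi_a\sim\mathcal N(0,g(1)-g(p)),\tag{10}$$

with $\zeta,\xi_0,\xi_1,\dots$ independent. The predictive density therefore converges to $\mathcal N(y-\zeta;D(p))$. By Lemma A.2, the increment of $nF$ converges to $H(p)$, where $H(t)=-\frac12\ln(2\pi eD(t))$. Thus

$$\partial_\alpha F_\infty=H(2\partial_\eta F_\infty)\quad\text{a.e.}\tag{11}$$

The function $H$ is convex, increasing and Lipschitz on $[0,1]$.

*Lower bound.* Bound $H$ below by its tangent at $t$ and integrate (11) along straight lines. This gives

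$$F_\infty(\alpha,\eta)\ge\Phi(0,\eta+2\alpha H'(t))+\alpha(H(t)-tH'(t))\ge\Psi_\alpha(t)+\eta t/2.$$

*Upper bound.* Monotonicity of $p$ and (11) imply $\partial_\alpha^-F_\infty\le H(2\partial_\eta^+F_\infty)$ at every point with $\alpha>0$. Let

$$V_\beta=\beta^{-1}\ln\int_0^1e^{\beta(\Psi_\alpha(t)+\eta t/2)}dt.$$

It increases locally uniformly to $\Phi$, and Jensen's inequality gives $\partial_\alpha V_\beta\ge H(2\partial_\eta V_\beta)$.

Consider $F_\infty-V_\beta-\varepsilon\eta-C\varepsilon\alpha$ on $[0,\alpha_0]\times[0,\infty)$, with $C>2\operatorname{Lip}H$. It tends to $-\infty$ as $\eta\to\infty$, uniformly in $\beta\ge1$. At a maximum with $\alpha>0$ we would have $\partial_\alpha^-F_\infty\ge\partial_\alpha V_\beta+C\varepsilon$ and $\partial_\eta^+F_\infty\le\partial_\eta V_\beta+\varepsilon$, contradicting the two differential inequalities. The maximum is therefore at $\alpha=0$. Letting $\beta\to\infty$ and $\varepsilon\to0$ gives $F_\infty\le\Phi$. ∎

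We record three consequences.

**(i)** The log-density of the labels is $n(\max\Psi_\alpha+o(1))$ w.h.p., by fact 2.

**(ii)** At non-critical $\alpha$, convexity in $P$ shows that the conditional entropy of the next label tends to $\frac12\ln(2\pi eD)$. By (9), this also holds for the original teacher. That entropy is at most $\frac12\ln(2\pi e(\Delta+\epsilon_{\rm BO}))$, so

$$\epsilon_{\rm BO}\ge g(1)-g(q)-o(1).\tag{12}$$

**(iii)** Along the subsequences above, all but countably many $\eta>0$ have the following properties. Lemma B.1 applies for every $K$, with $P$ or $P-1$ samples, and $p\to2\partial_\eta\Phi(\alpha,\eta)$. At non-critical $\alpha$, this limit tends to $q$ as $\eta\to0$.

## C The training loss of the posterior mean

**Proposition C.1.** *In the Gaussian model, $\mathbb E\min_{\mathcal B}\mathcal L\le n(\mathcal E+o(1))$.*

*Proof.* Take $\eta$ as in (iii), and let $W=L^{-1}\sum_{a=1}^LU^a\in\mathcal B$. By symmetry, the mean squared training residual is $\mathbb Er^2$, with $r=y^P-G_P(f_W)$. Let $\langle\cdot\rangle$ be the posterior without the last sample. Then $\mathbb Er^2=\mathbb E\langle Jr^2\rangle$, where

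$$J=A^{-L}\prod_{a=1}^L\mathcal N\big(y^P-G_P(f^\sigma_{U^a});\Delta\big),\qquad A=\big\langle\mathcal N(y^P-G_P(f^\sigma_U);\Delta)\big\rangle.$$

For small $c>0$, we have $Jr^4\le r^4e^{cr^2}+c^{-2}J\ln_+^2J$. The first term has bounded mean because $r$ is Gaussian before reweighting. Both $J\ln_+^2J$ and the second term have bounded mean, because $\langle J\rangle=1$, $J\le(C/A)^L$ and $\mathbb E\ln^2A\le C$. Thus $Jr^2$ is uniformly integrable, and we may pass to the limit (10). There $A=\mathcal N(y^P-\zeta;D(p))$.

Put $p_L=p+(1-p)/L$. By Lemma B.1, $WW^\top$ and $WU^{a\top}$ for $1\le a\le L$ approach $\bar Q+(I-\bar Q)/L$. For every other replica, $WU^{a\top}$ approaches $\bar Q$. Define

$$k(t)=\sum_{j\ge2}a_j(p_L)c_jt^j,\qquad\gamma=k(p_L)-k(p),\qquad\Sigma=g(1)-g(p).$$

By (6) and fact 3, in the limit

$$G_P(f_W)=\zeta+\frac\gamma\Sigma\sum_{a=1}^L\xi_a+\chi,$$

where $\chi$ is a centered Gaussian independent of the label noise and of all the $\xi_a$.

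Now let $L\to\infty$ and $\eta\to0$. Both $\|f_W\|^2$ and $\langle f_W,f^\star\rangle$ tend to $m_\star$, so $\mathbb E\chi^2\to0$. Also, $k'(t)$ is the covariance of $\phi'(h)$ and $\sigma'(h')$, for Gaussians $h,h'$ with variances $p_L,1$ and covariance $t$. Hence $L\gamma\to(1-q)g'(q)$.

Reweighting by $J$ preserves the laws of $\chi$ and of $y^P-\zeta\sim\mathcal N(0,D(p))$. It makes $\xi_1,\dots,\xi_L$ conditionally independent, with mean $\Sigma(y^P-\zeta)/D(p)$ and variance at most $\Sigma$. The limiting value of $\mathbb Er^2$ is therefore

$$D(p)\big(1-L\gamma/D(p)\big)^2+O(L\gamma^2)+\mathbb E\chi^2\longrightarrow\tau^2/D.$$

Finally $|w_k|^2\to q$, which gives the penalty term of $\mathcal E$. ∎

## D A bound on the Wills functional

For a finite family $(\mathbf a_t)_{t\in T}$ in a Hilbert space with standard Gaussian process $G_0$, define the Wills functional

$$\mathcal W(\mathbf a)=\mathbb E\max_t\exp\big(\sqrt NG_0(\mathbf a_t)-N|\mathbf a_t|^2/2\big).$$

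Mourtada [15] showed that contractions decrease it. Our families will not be related by a contraction, so we need a version in which only one pair in every large set is contracted. The proof adapts the Ghirlanda–Guerra identities and Talagrand's positivity argument [16].

**Lemma D.1.** *Let $\ln|T|=O(N)$, and let $|\mathbf a_t|$ and $|\mathbf b_t|$ be constants independent of $t$ and $N$. Put*

$$d(t,t')=|\mathbf a_t-\mathbf a_{t'}|^2-|\mathbf b_t-\mathbf b_{t'}|^2.$$

*Suppose that for every $\varepsilon>0$ there is $L$, independent of $N$, such that any $L$ points of $T$ contain a pair with $d\le\varepsilon$. Then $\ln\mathcal W(\mathbf a)\le\ln\mathcal W(\mathbf b)+o(N)$ as $N\to\infty$.*

*Proof.* Let $\mathsf C_1,\mathsf C_2,\dots$ enumerate the kernels $\langle\mathbf a_t,\mathbf a_{t'}\rangle^i\langle\mathbf b_t,\mathbf b_{t'}\rangle^{i'}$, rescaled so that $\mathsf C_j(t,t)\le2^{-j}$. Let $g_j$ be independent Gaussian processes with these covariances, and let $\gamma_j$ be independent and uniform on $[1,2]$. Fix $\beta>1$ and $x=1/\beta$. With $G_0'$ an independent copy of $G_0$, define

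$$h_\theta(t)=\sqrt{\theta N}G_0(\mathbf a_t)+\sqrt{(1-\theta)N}G_0'(\mathbf b_t)-\tfrac N2\big(\theta|\mathbf a_t|^2+(1-\theta)|\mathbf b_t|^2\big)+N^{1/4}\sum_j\gamma_jg_j(t).$$

Let $S=\sum_te^{\beta h_\theta(t)}$, and let $\varphi(\theta)=\ln\mathbb ES^x$ at fixed $\gamma$. Write $[\cdot]$ for the average over Gibbs replicas and over the Gaussian disorder reweighted by $S^x$. Jensen's inequality and Gaussian integration by parts give

$$\varphi(1)\ge\ln\mathcal W(\mathbf a),\qquad\varphi(0)\le\ln\mathcal W(\mathbf b)+x\ln|T|+2\beta\sqrt N,\qquad\varphi'(\theta)=\tfrac{N(\beta-1)}4[d_{12}].\tag{13}$$

For a function $\psi$ of $r$ replicas with $|\psi|\le1$, integration by parts also gives

$$[\psi g_j(t^1)]=\beta\gamma_jN^{1/4}\Big[\psi\Big(\sum_{l\le r}\mathsf C_j(t^1,t^l)-(r-x)\mathsf C_j(t^1,t^{r+1})\Big)\Big].$$

In particular $\partial_{\gamma_j}\varphi=O(\sqrt N)$. Since $\partial^2_{\gamma_j}\varphi\ge\sqrt N\,[(g_j-[g_j])^2]$, the variance of $g_j$ is $O(1)$ on average over $\gamma_j$.

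Comparing $[\psi g_j]$ with $[\psi][g_j]$ therefore yields, for $\mathsf C=\mathsf C_j$,

$$(r-x)[\psi\mathsf C_{1,r+1}]=(1-x)[\psi][\mathsf C_{12}]+\sum_{l=2}^r[\psi\mathsf C_{1l}]+\text{error}.\tag{14}$$

The error tends to zero in $L^1(d\gamma)$, uniformly in $\theta$. By polynomial approximation, (14) holds when $\mathsf C$ is any continuous function of $d$.

Choose $2\varepsilon=\varepsilon_2>\dots>\varepsilon_L>\varepsilon$. Let $\psi_r$ indicate that all pairs among $r$ replicas have $d>\varepsilon_r$. Apply (14) with $\psi=\psi_r$ and a continuous $\mathsf C\in[0,1]$ that equals one for $d\le\varepsilon_{r+1}$ and zero for $d\ge\varepsilon_r$. The sum in (14) vanishes. Up to a vanishing error, a union bound gives

$$[\psi_{r+1}]\ge[\psi_r]-\frac{r(1-x)}{r-x}[\psi_r]\big(1-[\psi_2]\big)\ge[\psi_r][\psi_2].$$

By hypothesis $\psi_L=0$, so $[\psi_2]\to0$ in $L^1(d\gamma)$. Thus the average of $[d_{12}]$ has limit superior at most $2\varepsilon$. Integrate (13), and let $N\to\infty$, $\varepsilon\to0$ and $\beta\to\infty$, in that order. ∎

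**Proposition D.2.** *Let $0\prec Q\preceq\Lambda^2I$. Let $T_Q\subset\{W:WW^\top=Q\}$ have $\ln|T_Q|=O(N)$ at fixed $K$. Then*

$$\limsup_{N\to\infty}\frac1n\ln\mathcal W\big((\sqrt{sK}f_W)_{W\in T_Q}\big)\le\frac1{2K}\sum_k\omega(s\kappa(Q_{kk}))+\frac{C\ln(2K)}K.$$

*Proof.* Split $f_W$ into its linear part and the orthogonal remainder $\tilde f_W$. By independence, $\mathcal W$ is at most the product of their Wills functionals. We first treat $\tilde f_W$.

By (6), $\langle\tilde f_W,\tilde f_{W'}\rangle=\Xi(R)$, where $R=WW'^\top$ and

$$\Xi(R)=\frac1K\sum_{j\ge2}\sum_{k,l}a_j(Q_{kk})a_j(Q_{ll})R_{kl}^j.$$

Let $\Gamma=\nabla\Xi(Q)\succeq0$. Its diagonal satisfies $Q_{kk}\Gamma_{kk}=\kappa(Q_{kk})/K$. Take $\mathbf a_W=\sqrt{sK}\tilde f_W$ and $\mathbf b_W=\sqrt{sK}\,\Gamma^{1/2}W$. Then

$$d(W,W')=2sK\big(\Xi(Q)-\Xi(R)-\langle\Gamma,Q-R\rangle\big).$$

By the Schur product theorem, $\nabla\Xi$ is monotone on positive semidefinite matrices. Hence $d\le0$ whenever $R$ is symmetric and $0\preceq R\preceq Q$.

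We check the hypothesis of Lemma D.1. By Ramsey's theorem, any sufficiently long sequence in $T_Q$ contains $2l$ points whose overlaps $W^aW^{b\top}$, $a<b$, are all within $\delta$ of one matrix $R$. Let $\bar W_1$ and $\bar W_2$ be the averages of the two halves. The quantities $|\bar W_1|_F^2$, $|\bar W_2|_F^2$ and $\langle\bar W_1,\bar W_2\rangle$ all equal $\operatorname{tr}R+O_K(\delta+1/l)$. Thus $\bar W_1$ is close to $\bar W_2$, and $R$ is close to $\bar W_1\bar W_1^\top$, which lies between $0$ and $Q$. Continuity of $d$ in $R$ gives the hypothesis.

It remains to bound $\mathcal W(\mathbf b)$. After a fixed left rotation, $V=\sqrt N\mathbf b_W$ satisfies $VV^\top=sn\,Q^{1/2}\Gamma Q^{1/2}$. For a $K\times N$ standard Gaussian matrix $\mathsf Z$ and any $S\succ0$,

$$\langle\mathsf Z,V\rangle-\tfrac12|V|_F^2\le\tfrac12\operatorname{tr}\big((I+S^{-1})^{-1}\mathsf Z\mathsf Z^\top\big)+\tfrac12\operatorname{tr}(S^{-1}VV^\top).$$

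Choose $S=Q^{1/2}\operatorname{diag}(z_k/Q_{kk})Q^{1/2}$. Gaussian integration and Hadamard's inequality give

$$\ln\mathcal W(\mathbf b)\le\frac N2\ln\det(I+S)+\frac N2\sum_k\frac{s\kappa(Q_{kk})}{z_k}\le\frac N2\sum_k\Big[\ln(1+z_k)+\frac{s\kappa(Q_{kk})}{z_k}\Big].$$

Optimize over the $z_k$.

The linear part lies in $\mathbb R^N$ and has bounded norm. The same computation with one row bounds its contribution by $\frac N2\omega(CK)\le CN\ln(2K)$. ∎

## E The lower bound on the risk, and proof of Theorem 2

**Proposition E.1.** *Assume (5). In the Gaussian model, for every $\varepsilon>0$ there is $\delta>0$ such that the following hold w.h.p.*

*(a) $\min_{\mathcal B}\mathcal L\ge n(\mathcal E-\varepsilon)$.*

*(b) Every $W\in\mathcal B$ with $\mathcal L(W)\le n(\mathcal E+\delta)$ satisfies $\|f_W\|^2\le m_\star+\varepsilon$ and $|\langle f_W,f^\star\rangle-m_\star|\le\varepsilon$.*

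*Proof.* Choose a net $T=\bigcup_QT_Q$ of $\mathcal B$, with $T_Q$ as in Proposition D.2 and a finite set of matrices $Q$ independent of $N$. Such nets exist at any resolution, by writing $W=(WW^\top)^{1/2}U$ with $U$ having orthonormal rows. The gains below do not depend on the resolution, so Lemma A.1 extends the conclusions from $T$ to $\mathcal B$.

*Step 1: the Shtarkov integral.* On $T_Q$, the norm $\varrho=\|f_W\|$ is constant. Fix $y\in\mathbb R^P$, and let $g_0\in\mathbb R$ and $h\in\mathbb R^P$ be independent standard Gaussians. Gordon's min–max comparison [17] states that

$$\min_{T_Q}|y-Gf_W|+\varrho g_0\quad\text{stochastically dominates}\quad|y+\varrho h|-\max_{T_Q}G_0(f_W).$$

We take exponential moments, as in [18], at rate $c=\sqrt{sn}$. With $\mathcal W_Q$ the functional in Proposition D.2,

$$\mathbb E\max_{T_Q}e^{-c|y-Gf_W|}\le\mathcal W_Q\;\mathbb Ee^{-c|y+\varrho h|}.\tag{15}$$

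Next we use

$$-\frac{t^2}{2\tau}\le-ct+\frac{c^2\tau}2,\qquad\ln\int e^{-c|y|}dy=\frac P2\ln(2\pi eD)-P+o(n).$$

Integrate (15) over $y$, insert the penalty, and sum over $Q$. Proposition D.2, together with (5) and (7), gives

$$\begin{aligned}\frac1n\ln\mathbb E\int\max_Te^{-\mathcal L(W;y)/\tau}dy&\le\frac{\alpha\tau}{2D}+\frac\alpha2\ln(2\pi eD)-\alpha-\frac{\rho(q)}{2\tau}+\frac{q-\ln(1-q)}2+o(1)\\&=-\frac{\mathcal E}\tau-\Psi_\alpha(q)+o(1).\end{aligned}\tag{16}$$

The last equality uses $\alpha\tau/D=\alpha-q$.

*Step 2: labels cannot be compressed below their entropy.* This is the classical argument of [19]. Suppose that the labels have conditional density $\mathsf p(y\mid G)$, with $n^{-1}\ln\mathsf p(y\mid G)=\Phi'+o(1)$ w.h.p. The expectation of $\max_Te^{-\mathcal L/\tau}/\mathsf p(y\mid G)$ is the expected integral in (16). By Markov's inequality, for every $\varepsilon'>0$, w.h.p.

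$$\frac1n\min_{\mathcal B}\mathcal L\ge\mathcal E+\tau\big(\Psi_\alpha(q)-\Phi'\big)-\varepsilon'.\tag{17}$$

For the true labels, (i) gives $\Phi'=\Psi_\alpha(q)$. This proves (a).

*Step 3: the norm.* The true labels lie w.h.p. in

$$\mathcal Y=\{|y|^2\le P(D+m_\star+\varepsilon/4)\},$$

because $D+m_\star=\Delta+v$.

After normalization, the right side of (15) is the density of $\zeta+\varrho h$, where $\zeta$ has density proportional to $e^{-c|\zeta|}$. The variable $|\zeta+\varrho h|^2/P$ concentrates exponentially at $D+\varrho^2$. Restricting (16) to $y\in\mathcal Y$ and to $\varrho^2\ge m_\star+\varepsilon/2$ therefore lowers its right side by a positive constant. Step 2 gives the first claim in (b).

*Step 4: the overlap.* Adjoin a unit vector $e$ orthogonal to the function space, and write $z^\mu=G_\mu(e)$. Fix $m\ne m_\star$. For $a$ near one, put

$$\Delta'=\Delta+(1-a^2)v-2(1-a)m>0.$$

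The vectors $(a-m/v)f^\star+\sqrt{\Delta'}e$ and $(1-m/v)f^\star+\sqrt\Delta e$ have equal norms. Let $\mathcal R$ be the rotation of $\operatorname{span}(f^\star,e)$ that takes the first to the second. Set $G'=G\mathcal R$ and $y'=G'(af^\star+\sqrt{\Delta'}e)$. Then

$$y'-G'f_W=y-Gf_W+\frac{m-\langle f_W,f^\star\rangle}v\,G(\mathcal R-I)f^\star.\tag{18}$$

The pair $(G',y')$ is a dataset from the Gaussian model with teacher activation $a\sigma$ and noise $\Delta'$. By (i), it has

$$\Phi'(a)=\max_t\Big[\frac{t+\ln(1-t)}2-\frac\alpha2\ln\Big(2\pi e\big(\Delta'+a^2(g(1)-g(t))\big)\Big)\Big].$$

The maximizer at $a=1$ is unique, so the derivative in $a$ there is $-\alpha(m-m_\star)/D\ne0$. Choose $a$ with $\Phi'(a)<\Psi_\alpha(q)$. By (17), the minimal risk for $(G',y')$ exceeds $n\mathcal E$ by a positive multiple of $n$, w.h.p.

By (18), there is therefore $\delta_m>0$ such that, w.h.p., every $W$ with $|\langle f_W,f^\star\rangle-m|\le\delta_m$ has $\mathcal L(W)>n(\mathcal E+\delta_m)$. The possible overlaps are bounded. Finitely many such intervals cover those at distance at least $\varepsilon$ from $m_\star$, which proves (b). ∎

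**Proof of Theorem 2.** Propositions C.1 and E.1(a), with Corollary A.3, give $\mathbb E\min\mathcal L=n(\mathcal E+o(1))$ in both models.

Under the conclusions of (b),

$$\epsilon_g(W)=v-2\langle f_W,f^\star\rangle+\|f_W\|^2\le g(1)-g(q)+3\varepsilon.$$

Put $b(t)=\theta(t-g(1)+g(q)-3\varepsilon)_+$, with $\theta>0$ so small that $b(\epsilon_g)\le\delta$ on $\mathcal B$. Proposition E.1 gives

$$\mathbb E\min_{\mathcal B}[\mathcal L-n\,b(\epsilon_g)]\ge n(\mathcal E-o(1)).$$

Corollary A.3 and (8) transfer this to the original problem. For an approximate minimizer, it follows that $\mathbb E\,b(\epsilon_g(\hat W))=o(1)$. Letting $\varepsilon\to0$ and using (12),

$$\epsilon_{\rm BO}\le\mathbb E\,\epsilon_g(\hat W)\le g(1)-g(q)+o(1)\le\epsilon_{\rm BO}+o(1).$$

The identity $\mathbb E\,\epsilon_g(\hat W)=\epsilon_{\rm BO}+\mathbb E\|f_{\hat W}-\bar f\|^2$ completes (4).

It remains to check (5) for $\rho(u)=\lambda(u-q)_+$. For $0<u<u'$, the density of $\sqrt uZ$ is at most $\sqrt{u'/u}$ times that of $\sqrt{u'}Z$. Hence $\kappa$ is nondecreasing, which handles $u\le q$.

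If $q>0$, then $\kappa(u)\le\kappa(q)+C(u-q)$ for $u\ge q$, and the concave function $\omega$ has finite slope at $s\kappa(q)>0$. If $q=0$, the bound $\omega(x)\le2\sqrt x$ and the Poincaré inequality give

$$\omega(s\kappa(u))\le2\sqrt s\,\|\phi''\|_\infty u.\tag{19}$$

In both cases a large $\lambda$ suffices. ∎

## F The Erf activation: proof of Theorem 1

For Erf, the smoothed activation is $\sigma(h/\sqrt{2-q})$. Multiplying the weights by $\sqrt{2-q}$ turns Theorem 1 into an instance of Theorem 2, with radius $\Lambda\sqrt{2-q}$. In the original weights, condition (5) says that $\lambda u-\tau\Omega(u)$ is minimized at $u_\star=q/(2-q)$, where

$$\Omega(u)=\omega(s\kappa(u)),\qquad\kappa(u)=\frac{2u}\pi\Big(\frac1{\sqrt{1+2u}}-\frac1{1+u}\Big).$$

If $q=0$, this follows from (19), because $\tau=D$ and $\|\sigma''\|_\infty<1/2$.

Suppose that $q>0$. The derivative $\Psi_\alpha'(t)$ has the sign of

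$$\alpha\,t(1-t)\,\frac{g'(t)}{t^2D(t)}-1.$$

Since $c_2=0$, this expression is strictly increasing on $(0,1/2]$. Thus $\Psi_\alpha$ has no local maximum in $(0,1/2)$, and $q\ge1/2$.

Differentiation gives $u\kappa'/\kappa=\nu(u)$. Let $t=t(u)$ be the increasing function defined by $t^2/(1-t)=s\kappa(u)$. By (7),

$$\Omega'(u)=\frac{t\,\nu(u)}u,\qquad\frac{u\Omega''}{\Omega'}=\frac{1-t}{2-t}\,\nu+\frac{u\nu'}\nu-1.\tag{20}$$

In particular $\lambda_{\rm opt}=\tau\Omega'(u_\star)$. We must show that the tangent to $\Omega$ at $u_\star$ lies above $\Omega$.

The function $\nu$ is decreasing, and

$$-u\nu'=\frac u{(1+2u)^{3/2}}+\frac u{(1+2u)^2}+\frac u{(1+u)^2}.$$

This is increasing on $(0,1/2]$, so the second expression in (20) is decreasing there. On $[1/2,1]$, that expression is negative because $\nu<2.2$ and $-u\nu'\ge2/9$. For $u\ge1$, it is negative because $\nu<2$. Hence $\Omega$ is first convex and then concave, with $\Omega(0)=0$.

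The tangent at $u_\star$ has intercept

$$\Omega(u_\star)-u_\star\Omega'(u_\star)=q\Big(1-\frac{\ln(1-q)}q-\nu(u_\star)\Big)\ge q\big(1+2\ln2-\nu(1/3)\big)>0,$$

since $\nu(1/3)<2.33$ and $1+2\ln2>2.38$. A positive intercept forces $u_\star$ to lie in the concave region. The tangent dominates $\Omega$ on that region. It also dominates at both endpoints of the convex region, and therefore throughout it. ∎

## G The ReLU activation: proof of Theorem 3

Take $\eta$ as in (iii), in the network model. Compare the laws of $(U^\star,X,y,Y)$ under the original labels and under the orthonormal teacher. By (8), their relative entropy is at most $CPK^2/(N\Delta)$, which is bounded in $N$. The convergences in Lemma B.1 therefore also hold under the original labels.

Identify functions with their Hermite tensors. Write $\hat w_k=r_kv_k$ with $r_k\ge0$ and $|v_k|=1$, and let $m_k$ be the rows of $M$. Then

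$$f_{\hat W}=\frac1{\sqrt K}\sum_kr_k\sum_{j\ge1}c_jv_k^{\otimes j}.\qquad\text{Define}\quad F_M=\frac1{\sqrt K}\sum_k\sum_{j\ge1}c_jm_k^{\otimes j}.$$

Lemma B.1 and fact 3 give, w.h.p., $\langle f_{\hat W},f^\star-F_M\rangle=o(1)$ and $\|F_M\|^2=c_1^2+g(p)+o(1)$. Thus

$$\epsilon_g(\hat W)=g(1)-g(p)+\|f_{\hat W}-F_M\|^2+o(1).$$

Put $\bar r=K^{-1}\sum_kr_k$, and let $\Pi$ be a rank-$K$ projection whose range contains the $m_k$. Pairing the degree-two components with the unit tensor $\Pi/\sqrt K$ shows that they differ in norm by at least $|c_2|(p-\bar r)_+-o(1)$.

In degree four, all cross terms in the student's squared norm are nonnegative, so that norm is at least $|c_4|\bar r$. The degree-four norm of $F_M$ is $|c_4|p^2+o(1)$.

For ReLU, $c_2^2=1/(4\pi)$ and $c_4^2=1/(48\pi)$. Therefore

$$\|f_{\hat W}-F_M\|^2\ge\frac{(p-\bar r)_+^2}{4\pi}+\frac{(\bar r-p^2)_+^2}{48\pi}-o(1)\ge\frac{p^2(1-p)^2}{52\pi}-o(1).$$

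Take expectations and let $\eta\to0$, so that $p\to q$. Theorem 2 gives $\epsilon_{\rm BO}=g(1)-g(q)+o(1)$, which completes the proof. ∎
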